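# HALFSPACE MATRICES UNDER PRODUCT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix of all halfspaces on $\{-1,1\}^n$ has dimension complexity at most $n+1$ but margin complexity $2^{\Omega(n)}$. We show that the exponent drops to $\tilde O(\sqrt n)$ once a constant fraction of the inputs is exempted from the margin requirement. For every fixed $\epsilon>0$ and every input distribution, there is an embedding in which no entry has the wrong sign and every halfspace, whatever its weights, has margin $2^{-\tilde O(\sqrt n)}$ with probability $1-\epsilon$.

In learning theory, it follows that halfspaces on the cube, and functions of a constant number of them, are agnostically learnable to any constant excess error, under arbitrary distributions, with $2^{\tilde O(\sqrt n)}$ statistical queries of tolerance $2^{-\tilde O(\sqrt n)}$. This is a bound on queries, not on running time.

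In communication complexity, we show that an arbitrary linear equation in $n$ Boolean variables can be tested with $\tilde O(\sqrt n)$ bits, at any constant error, under every product distribution. This is optimal up to logarithmic factors.

The proofs rest on a central limit theorem for the entries of a low-rank matrix, which assumes no independence among coordinates.

**Keywords.** Linear threshold functions, margin complexity, agnostic learning, statistical queries, communication complexity

**Subject classification.** 68Q11, 68Q32, 60F05.

## 1. Introduction

Let $X=\{-B,\dots,B\}^n$. The *halfspace matrix* of $X$ has a row for each function $f(x)=\operatorname{sign}(a_0+\sum a_ix_i)$ with real coefficients, a column for each $x\in X$, and entries $A_{f,x}=f(x)$. Sherstov (2008) introduced these matrices and proved two contrasting facts about them. Under product distributions they are weakly predictable, because halfspaces have polynomial statistical-query (SQ) dimension. Under a certain non-product distribution they have exponentially small discrepancy, so small dimension does not imply large margin.

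The first fact comes from Forster's theorem (2002), which may give a good margin to only a $1/n$ fraction of the entries. We study the cost of giving a margin to almost all of them. This is what one needs in order to tolerate adversarial label noise.

Throughout the paper,
$$\ell=\ln(3nB),\qquad K=\sqrt{n\ell},\qquad L=\ln(n\ell),$$
and the exponent in $L^{O(1)}$ is an absolute constant. For the Boolean cube, or any $B\le n^{O(1)}$, we have $KL^{O(1)}=\tilde O(\sqrt n)$.

### 1.1. Complexity of sign matrices.

Let $\gamma_2(Q)$ be the least value of $\max_f\|\mathbf u_f\|\cdot\max_x\|\mathbf v_x\|$ over all representations $Q_{f,x}=\langle\mathbf u_f,\mathbf v_x\rangle$. The margin complexity of $A$ is the least $\gamma_2(Q)$ subject to $f(x)Q_{f,x}\ge1$ for all $f,x$. It can be exponentially larger than the dimension (Sherstov 2008; Buhrman *et al.* 2007), and for halfspaces on the cube it is $2^{\Omega(n)}$. Our first result is an upper bound for most entries.

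**THEOREM 1.1 (Margin vs. dimension).** *Let $\epsilon>0$ and $n\ge n_0(\epsilon)$. For every $B\ge 1$ and every distribution $\nu$ on $X$, there is a real matrix $Q$ with $\gamma_2(Q)\le\exp(KL^{O(1)})$ such that*
$$0\le f(x)Q_{f,x}\le1\ \text{ for all } f,x,\qquad \mathbf E_{x\sim\nu}[f(x)Q_{f,x}]\ge1-\epsilon\ \text{ for all } f.$$

Thus a single embedding gives every halfspace margin $\exp(-KL^{O(1)})$ on a set of measure $1-2\epsilon$, and never has the wrong sign.

### 1.2. Learning theory.

An *agnostic* learner faces an arbitrary distribution on $X\times\{-1,1\}$ and must come within $\epsilon$ of the best error in a given class. In the SQ model (Kearns 1998), it may ask for the expectation of any $[-1,1]$-valued function, up to a stated tolerance.

For disjunctions, Kalai *et al.* (2008) gave an agnostic learner of complexity $2^{\tilde O(\sqrt n)}$, which Diakonikolas *et al.* (2025) improved to $2^{\tilde O(n^{1/3})}$. For noiseless labels, Alman *et al.* (2026) learn functions of constantly many halfspaces on $\mathbb R^n$ in time $2^{\tilde O(\sqrt n)}$; see also Lu (2026). Esfandiari & Hajiaghayi (2026) recently gave subexponential-time agnostic learners on the cube, for much larger compositions of halfspaces and much smaller $\epsilon$ than we treat. However, we know of no published agnostic bound of the form $2^{n^{1-\Omega(1)}}$, for time or for statistical queries, even for one halfspace and constant $\epsilon$.

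**THEOREM 1.2 (Agnostic learning).** *Let $\epsilon>0$, $k\ge1$ and $n\ge n_0(\epsilon,k)$. The class of Boolean functions of $k$ halfspaces on $X$ can be learned agnostically and properly, to excess error $\epsilon$ under an arbitrary unknown distribution, with $\exp(KL^{O(1)})$ statistical queries of tolerance $\exp(-KL^{O(1)})$. The learner's computation is unrestricted.*

### 1.3. Communication complexity.

Theorem 1.1 shows that a distribution with discrepancy $2^{-\Omega(n)}$ on the cube, such as the one in Sherstov's separation, must be nearly singular to every product distribution.

**COROLLARY 1.3 (Discrepancy).** *Let $\epsilon>0$ and $n\ge n_0(\epsilon)$. If $\lambda$ is within total variation distance $1-\epsilon$ of some product distribution, then $\operatorname{disc}_\lambda(A)\ge\exp(-KL^{O(1)})$.*

Set disjointness has randomized complexity $\Theta(n)$, but only $\tilde\Theta(\sqrt n)$ under product distributions (Babai *et al.* 1986). It amounts to testing a linear equation with $0/1$ coefficients, and the classical protocol relies on the absence of cancellation. We show that general equations are no harder.

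**THEOREM 1.4 (Linear equations).** *Let $\epsilon>0$ and $n\ge n_0(\epsilon)$. Alice holds a hyperplane in $\mathbb R^n$, and Bob holds $x\in X$. Under every product distribution, they can decide whether $x$ lies on the hyperplane with error $\epsilon$ and $KL^{O(1)}$ bits of deterministic communication.*

For the cube and small $\epsilon$, the disjointness lower bound shows that this is optimal up to logarithmic factors.

### 1.4. Our techniques.

Let $Z$ be the real matrix of values of the linear forms. Its sign is easy to approximate wherever $|Z|$ is comparable to its root mean square. The difficulty is that a constant fraction of the entries may be exponentially smaller. We show that $\tilde O(\sqrt n)$ bits of information suffice to split any product distribution into product distributions in which this does not happen (Theorem 5.1).

The main step is a dichotomy for matrices of rank $n$. Either one player can noticeably change their covariance by revealing $\tilde O(\sqrt n)$ bits, or the centered entries are nearly Gaussian. To prove it, we localize both players' distributions with a shared Brownian motion, which tilts the joint law by about $e^{tZ}$. The error is governed by a third moment, and this moment is paid for by a decrease in the trace norm. Two further potentials handle weights of arbitrary size.

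Stochastic localization is due to Eldan (2013), who also used it for decompositions of low entropy (Eldan 2020). Klartag & Lehec (2025) couple localization processes in their work on thin shells. Reweightings of cost $\sqrt{\text{rank}}$ appear in Lovett (2016) and Barak *et al.* (2017). The volume argument of Section 4 is modeled on outlier removal (Blum *et al.* 1998; Dunagan & Vempala 2004).

Our results have three limitations. The dependence on $\epsilon$ comes from a compactness argument. The inputs must have bounded precision, although the weights need not. Finally, we do not know whether the exponent $1/2$ is optimal in Theorems 1.1 and 1.2.

**Organization.** Section 2 sets up notation. Section 3 proves the central limit theorem, and Section 4 treats distributions on the grid. Section 5 combines the two. The results stated above are derived in Sections 6 and 7.

## 2. Preliminaries

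### 2.1. Matrix norms.

We write $\|\cdot\|_1$ and $\|\cdot\|_F$ for the trace and Frobenius norms, and $S_+$ for the positive part of a number or a symmetric matrix. The quantity $\gamma_2$ is a norm, and it is submultiplicative under entrywise products. By Grothendieck's inequality, every matrix can be written as
$$M(w,x)=2\gamma_2(M)\,\mathbf E[\alpha(w)\phi(x)]\tag{2.1}$$
for some random pair of sign vectors $(\alpha,\phi)$; see Linial & Shraibman (2009). The discrepancy $\operatorname{disc}_\lambda(A)$ is the maximum of $|\sum_{(f,x)\in R}\lambda(f,x)A_{f,x}|$ over rectangles $R$.

### 2.2. Cells.

A *cell* is a product distribution $\mu\times\nu$ on a finite set $W\times X$. In a given cell we put $\|M\|=(\mathbf EM^2)^{1/2}$ and use the orthogonal decomposition
$$M(w,x)=\mathbf EM+M^{\rm row}(w)+M^{\rm col}(x)+M^\circ(w,x),$$
where every row and column of $M^\circ$ has mean zero. The singular value decomposition is $M^\circ=\sum_i\sigma_iu_i(w)v_i(x)$, with $\sigma_i>0$ and with $(u_i)$ and $(v_i)$ centered and orthonormal. Define
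$$V(M)=\sum\sigma_i^2,\qquad N(M)=\sum\sigma_i,\qquad D=\operatorname{diag}(\sigma_i).$$
In another cell $\mu'\times\nu'$ supported inside the first, the new $M^\circ$ has the singular values of $S^{1/2}DS'^{1/2}$, where $S=\operatorname{Cov}_{\mu'}(u)$ and $S'=\operatorname{Cov}_{\nu'}(v)$. The *displacement* of $\mu'$ is
$$\Delta_M(\mu')=\|D(S-I)D\|_1,$$
and $\Delta_M(\nu')$ is defined in the same way. Deleting terms of the singular value decomposition passes to a principal submatrix, so it cannot increase the displacement.

### 2.3. Splits.

A *split* of $\mu$ is a random distribution $\mu'$ with $\mathbf E\mu'=\mu$. Its *cost* is $\mathbf E\operatorname{KL}(\mu'\|\mu)$. Equivalently, Alice sends a randomized message about $w\sim\mu$, the posterior is $\mu'$, and the cost is the mutual information. Bob splits $\nu$ in the same way. By the law of total variance, $\mathbf E\operatorname{Cov}_{\mu'}\preceq\operatorname{Cov}_\mu$. By Carathéodory's theorem, a split can be given finitely many outcomes while preserving any finite list of expectations.

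A *decomposition* of $\mu\times\nu$ is the random cell $\mu'\times\nu'$ reached by an adaptive, almost surely finite sequence of splits. It satisfies $\mathbf E[\mu'\times\nu']=\mu\times\nu$. By the chain rule, its expected total cost is $\mathbf E[\operatorname{KL}(\mu'\|\mu)+\operatorname{KL}(\nu'\|\nu)]$.

## 3. A central limit theorem for low-rank matrices

In this section, $Y$ is a matrix of rank at most $r$ with $Y=Y^\circ$ and $\|Y\|=1$ in the cell $\mu\times\nu$. We discard points of measure zero.

**DEFINITION 3.1.** *The matrix $Y$ is $(a,a',\eta)$-steady if every split of $\mu$ of cost at most $(a+1)/\eta^2$, and every split of $\nu$ of cost at most $(a'+1)/\eta^2$, has $\mathbf E\Delta_Y\le\eta$.*

For $0<\zeta\le1/2$, put $\eta(\zeta,r)=(\zeta/\ln3r)^C$, where $C$ is a sufficiently large absolute constant. We write $\pi(F)$ for the expectation of $F$ under $\pi$.

**THEOREM 3.2 (Approximate tilts).** *Let $0<T\le1$ and $a,a'>0$, with $aa'\ge T^2N(Y)^2$. Suppose that $Y$ is $(a,a',\eta)$-steady for $\eta=\eta(\zeta,r)$. Then there are distributions $\pi_t$ on $W\times X$, for $0\le t\le T$, such that $\pi_0=\mu\times\nu$, $\pi_t(Y^2)=O(1)$, and every function $F$ satisfies*
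$$\left|\pi_t\big(Fe^{-tY+t^2/2}\big)-\pi_0(F)\right|\le\zeta\int_0^t\pi_s\big(F^2e^{-2sY+s^2}\big)^{1/2}\,ds.$$

We first record the two consequences that we need.

**COROLLARY 3.3 (Gaussian law).** *For every $\epsilon>0$ there is $\zeta>0$, independent of $r$, such that the hypotheses of Theorem 3.2 with $T=1$ place $Y$ within Kolmogorov distance $\epsilon$ of a standard Gaussian.*

PROOF. Let $\chi_R:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[-R,R]$, and supported on $[-2R,2R]$. The choice $F=\chi_R(Y)e^{tY-t^2/2}$ gives
$$\big|\pi_0\big(\chi_R(Y)e^{tY-t^2/2}\big)-1\big|\le O(R^{-2})+\zeta e^{2R+1}.$$
The laws of $Y$ are tight. Let $\zeta\to0$ and then $R\to\infty$. Every weak limit has moment generating function $e^{t^2/2}$ on $[0,1]$, and is therefore standard Gaussian. □

**COROLLARY 3.4 (Light tails).** *If $h>0$ and the hypotheses of Theorem 3.2 hold with $T=2\ln(1/\zeta)/h\le1$, then $\Pr[|Y|\ge h]=O(\zeta/h^2)$.*

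PROOF. Take $F=\mathbf 1[Y\ge h]$. Since $s\le1\le h$, we have $Fe^{-sY+s^2/2}\le Fe^{-sh/2}$. Also $\pi_s(F)=O(h^{-2})$. Hence
$$\pi_0(F)\le O(e^{-Th/2}h^{-2})+O(\zeta/h)\int_0^\infty e^{-sh/2}ds=O(\zeta/h^2).$$
The same argument applies to $-Y$. □

### 3.1. Two lemmas from linear algebra.

Suppose that $M^\circ=\langle u,v\rangle$, where $u$ and $v$ have positive definite covariances $\Sigma$ and $\Sigma'$. Then $N(M)$ equals
$$N(\Sigma,\Sigma')=\operatorname{tr}(\Sigma'^{1/2}\Sigma\Sigma'^{1/2})^{1/2}=\tfrac12\min_{P\succ0}\big(\operatorname{tr}P\Sigma+\operatorname{tr}P^{-1}\Sigma'\big).$$
This function is smooth, monotone and jointly concave. A change of coordinates $(u,v)\mapsto(Gu,G^{-\mathsf T}v)$ makes $\Sigma=\Sigma'=D$.

**LEMMA 3.5.** *Let $(t_{ijk})$ be a symmetric tensor, and let $H^k_{ij}=\sqrt{\sigma_k}\,t_{ijk}$. The coefficient of $z^2$ in $\sum_kN(D+zH^k,D)$ is at most $-\frac18\sum t_{ijk}^2$.*

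PROOF. The divided difference of $1/(2\sqrt y)$ at $\sigma_i^2,\sigma_j^2$ is $-1/(2\sigma_i\sigma_j(\sigma_i+\sigma_j))$. The second-order expansion of $\operatorname{tr}(D^2+zD^{1/2}H^kD^{1/2})^{1/2}$ therefore gives the coefficient
$$-\frac14\sum_{i,j,k}\frac{\sigma_k}{\sigma_i+\sigma_j}\,t_{ijk}^2.$$
By Nesbitt's inequality, the fraction averages to at least $1/2$ over the cyclic permutations of $(i,j,k)$. □

Now write $Y=\sum\sigma_iu_iv_i$ and put $J=\lceil\log_2(r/\eta)\rceil$. For $1\le j\le J$, let $Y_j$ consist of the terms with $2^{-j}<\sigma_i\le2^{1-j}$. Let $Y_0$ consist of the remaining terms. Put $V_j=\|Y_j\|^2$, so that $\sum V_j=1$ and $V_0\le\eta$.

**LEMMA 3.6.** *Let $V'$ denote $V$ in a cell $\mu'\times\nu'$, and set*
$$y=\eta+\Delta_Y(\mu')+\Delta_Y(\nu'),\qquad z=y+\sum_j(V'(Y_j)-V_j)_+.$$
*Then $V'(Y_j)\ge V_j-4y$ for all $j$, and $V'(Y)\ge1-O(J^2z^{1/4})$.*

PROOF. Consider any set of terms whose singular values lie in $[\sigma/\kappa,\sigma]$, and restrict $D,S,S'$ to these terms. Put $E=(I-S)_+$ and $E'=(I-S')_+$. Then $\operatorname{tr}E+\operatorname{tr}E'\le\kappa^2y/\sigma^2$.

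We have $0\preceq I-E\preceq S$, and likewise for $E'$. So the singular values $s_1\ge s_2\ge\cdots$ of $S^{1/2}DS'^{1/2}$ dominate those of $(I-E)^{1/2}D(I-E')^{1/2}$. The latter are at most $\sigma$, and their squares sum to at least $\operatorname{tr}D^2-\kappa^2y$. Thus for every $d\ge0$,
$$\sum_{i>d}s_i^2\ge\operatorname{tr}D^2-\kappa^2y-d\sigma^2.\tag{3.1}$$
Taking $d=0$ and $\kappa=2$ proves the first claim for $j\ge1$. For $j=0$ it is trivial.

For the second claim we may assume $z\le1$. Let $c_{jk}$ be the inner product of $Y_j^\circ$ and $Y_k^\circ$ in the new cell. It suffices to show $c_{jk}\ge-O(z^{1/4})$ for $j<k$. If $j=0$, this follows from $V'(Y_0)\le z$.

Let $j\ge1$. Applying (3.1) to $Y_j+Y_k$ with $d=0$ gives $c_{jk}\ge-O(4^{k-j}z)$. Alternatively, $Y_j^\circ$ has rank at most $d=4^j$. By (3.1), the $d$ largest squared singular values of $Y_k^\circ$ sum to $O(z+4^{j-k})$. Hence $|c_{jk}|=O(\sqrt{z+4^{j-k}})$. Use the first bound if $4^{k-j}\le z^{-1/2}$, and the second otherwise. □

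### 3.2. Proof of Theorem 3.2.

**The process.** Put $N=N(Y)$ and $\lambda=\sqrt{a/a'}$. Factor $Y=\langle\mathbf u(w),\mathbf v(x)\rangle$ with centered vectors satisfying $\mathbf E\|\mathbf u\|^2=\lambda N$ and $\mathbf E\|\mathbf v\|^2=N/\lambda$. Note that $T\lambda N\le a$ and $TN/\lambda\le a'$. Let $\mathcal M$ consist of $Y$ and the nonzero matrices $Y\pm Y_j$. Put $\alpha=8\lambda N/\eta$ and $\alpha'=8N/(\lambda\eta)$.

We define a random cell $\mu_t\times\nu_t$, starting at $\mu\times\nu$. The symbols $\mathbf E_t$, $M^\circ$ and $V_t(M)$ refer to the current cell, and $V_t=V_t(Y)$. Let $q(w)=\mathbf E_{x\sim\nu_t}Y^\circ(w,x)^2$ and $q'(x)=\mathbf E_{w\sim\mu_t}Y^\circ(w,x)^2$. Set
$$\frac{d\mu_t(w)}{\mu_t(w)}=\langle\mathbf u(w)-\mathbf E_t\mathbf u,\,d\omega\rangle+\sum_{M\in\mathcal M}\sum_x\sqrt{\alpha\nu_t(x)}\,M^\circ(w,x)\,d\omega_{M,x}+\frac{q(w)-V_t}\eta\,d\omega_0,$$
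$$\frac{d\nu_t(x)}{\nu_t(x)}=\langle\mathbf v(x)-\mathbf E_t\mathbf v,\,d\omega\rangle+\sum_{M\in\mathcal M}\sum_w\sqrt{\alpha'\mu_t(w)}\,M^\circ(w,x)\,d\omega'_{M,w}+\frac{q'(x)-V_t}\eta\,d\omega'_0.$$
The Brownian motions are standard and independent. Only the vector-valued motion $\omega$ appears in both equations. The coefficients on the right are centered, bounded, and smooth on the open simplices, so the solution exists and keeps full support. We freeze the process at the first time $\tau$ when $V_t=2$. All drifts below are taken before $\tau$.

Each of $\mu_t$ and $\nu_t$ is a martingale, and hence a split. Their product is not a martingale: for a fixed function $F(w,x)$,
$$d\,\mathbf E_tF=\mathbf E_t[FY^\circ]\,dt+\text{martingale}.\tag{3.2}$$

We use two standard consequences of Itô's formula. Write $d\mu_t=\mu_t\sum_k\xi_k\,db_k$. First, the cost of $\mu_t$ is $\frac12\mathbf E\int\sum_k\mathbf E_s\xi_k^2\,ds$. Second, for a fixed vector function $u$, with $\tilde u=u-\mathbf E_tu$,
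$$d\operatorname{Cov}_t(u)=\sum_k\mathbf E_t[\tilde u\tilde u^{\mathsf T}\xi_k]\,db_k-\sum_k\mathbf E_t[\tilde u\xi_k]\,\mathbf E_t[\tilde u\xi_k]^{\mathsf T}dt.\tag{3.3}$$
The drift in (3.3) is negative semidefinite. Since $V_t(M)$ is the trace of a product of two such covariances, every fixed matrix $M$ satisfies
$$\text{drift of }V_t(M)\le\mathbf E_t[(M^\circ)^2Y^\circ].\tag{3.4}$$
The right side is the cross-variation due to $\omega$.

**Third moments.** Fix $M\in\mathcal M$ and a minimal factorization $\langle u,v\rangle$ of its centered part. At a given time, choose coordinates in which both covariances equal $\operatorname{diag}(\sigma_k)$. Let $\mathbf t$ and $\mathbf t'$ be the third central moment tensors of $u$ and $v$. Then $\mathbf E_t(M^\circ)^3=\langle\mathbf t,\mathbf t'\rangle$.

Alice's noise terms indexed by $M$ have the same covariation as the terms $\xi_k=\sqrt{\alpha\sigma_k}\,\tilde u_k$. By (3.3) and Lemma 3.5, they contribute at most $-\alpha\|\mathbf t\|_F^2/8$ to the drift of $N(M)$. Bob's terms contribute at most $-\alpha'\|\mathbf t'\|_F^2/8$. All other contributions, including that of the shared noise, are nonpositive by monotonicity and joint concavity. So the drift of $N(M)$ is at most $-\frac14\sqrt{\alpha\alpha'}\,|\mathbf E_t(M^\circ)^3|$. Since $N(M)$ is nonnegative and starts at a value at most $2N$,
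$$\mathbf E\int_0^{T\wedge\tau}|\mathbf E_t(M^\circ)^3|\,dt\le\eta\qquad(M\in\mathcal M).\tag{3.5}$$
Combining (3.4), (3.5) and the identity $6Y_j^2Y=(Y+Y_j)^3+(Y-Y_j)^3-2Y^3$, we obtain
$$\mathbf EV_t\le1+\eta,\qquad\mathbf EV_t(Y_j)\le V_j+\eta.\tag{3.6}$$

**Row and column variances.** The motions $\omega_0$ and $\omega_0'$ contribute $\eta^{-2}((\operatorname{Var}q)^2+(\operatorname{Var}q')^2)\,dt$ to the quadratic variation of $V_t$. Apply Itô's formula to $V_t(4-V_t)$, which is increasing in $V_t\in[0,2]$. By (3.4) and (3.5), the expected total quadratic variation is at most $3+4\eta$. The Cauchy–Schwarz inequality then gives
$$\mathbf E\int_0^{T\wedge\tau}(\operatorname{Var}q+\operatorname{Var}q')\,dt=O(\eta).\tag{3.7}$$

**The variance stays near one.** By (3.6), $\mathbf EV_t(M)\le8$ for all $M\in\mathcal M$. The cost of $\mu_t$ is therefore
$$O(T\lambda N+J\alpha T+1/\eta)=O(J(a+1)/\eta),$$
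which is at most $(a+1)/\eta^2$. The analogous bound holds for $\nu_t$. By steadiness, both expected displacements are at most $\eta$.

Apply Lemma 3.6 to $\mu_t\times\nu_t$. Its first claim and (3.6) give $\mathbf Ez=O(J\eta)$. Its second claim and (3.6) then give
$$\mathbf E|V_t-1|=O(\eta_1),\qquad\text{where }\eta_1=J^3\eta^{1/4}.$$
In particular, $\Pr[\tau\le t]=O(\eta_1)$. Let $c_t=\int_0^{t\wedge\tau}V_s\,ds$. Since $V_s=2$ after $\tau$, we have $|t-c_t|\le\int_0^t|V_s-1|\,ds\le1$. Hence $\mathbf E(t-c_t)^2=O(\eta_1)$.

**The additive part.** Write $Y-c_t=Y^\circ+R$, where $R$ is a constant plus $Y^{\rm row}+Y^{\rm col}$. By (3.2), the drift of $\mathbf E_t(Y-c_t)^2=V_t+\mathbf E_tR^2$ equals
$$\mathbf E_t(Y^\circ)^3+2\operatorname{Cov}(q,Y^{\rm row})+2\operatorname{Cov}(q',Y^{\rm col})+2\,\mathbf E_t[Y^{\rm row}Y^{\rm col}Y^\circ].$$
Since $V_t\le2$, this is at most $|\mathbf E_t(Y^\circ)^3|+\operatorname{Var}q+\operatorname{Var}q'+3\mathbf E_tR^2$. Initially $R=0$, and always $\mathbf EV_t\ge1-O(\eta_1)$. So (3.5), (3.7) and Gronwall's inequality give $\mathbf E\,\mathbf E_tR^2=O(\eta_1)$.

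**Conclusion.** Let $\pi_t=\mathbf E[\mu_t\times\nu_t]$. From $Y=Y^\circ+R+c_t$ we get $\pi_t(Y^2)=O(1)$. For $F_t=Fe^{-tY+t^2/2}$, equation (3.2) gives
$$\frac d{dt}\pi_t(F_t)=\mathbf E\,\mathbf E_t\big[F_t\cdot\big(t-c_t-R-\mathbf 1[\tau\le t]\,Y^\circ\big)\big].$$
By Cauchy–Schwarz, the right side has magnitude $O(\sqrt{\eta_1})\,\pi_t(F_t^2)^{1/2}$. Since $J=O(C\zeta^{-1}\ln3r)$, the factor $O(\sqrt{\eta_1})$ is at most $\zeta$ when $C$ is large. Integrating over $t$ completes the proof. □

## 4. Distributions on the integer grid

We now show that Bob can shrink his covariance only a limited number of times. Assume that $n$ is large, and let $H$ be the binary entropy function.

Put $\beta=(nK)^{-3}$. Call a distribution $\nu$ on $X$ *spread* if every proper affine subspace of its affine hull has measure at most $1-\beta$. To *trim* $\nu$, Bob reveals membership in a violating subspace, and repeats until the posterior is spread. Each step lowers the dimension with probability more than $1-\beta$. So trimming costs at most $2nH(\beta)\le1/(nK)$.

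For $\nu'$ supported within the support of $\nu$, let $S$ be its covariance in coordinates on the affine hull of $\nu$ in which $\nu$ has covariance $I$. Define its *shrinkage* by
$$\operatorname{sh}(\nu')=\operatorname{tr}(I-S)_+^2.$$
This is convex and decreasing in $S$, so further splitting cannot decrease its expectation.

**LEMMA 4.1.** *There is a function $\Phi$ on spread distributions, with $0\le\Phi\le O(n\ell)$, such that every split of a spread $\nu$ into spread distributions satisfies $\mathbf E\Phi(\nu')\le\Phi(\nu)-\frac12\mathbf E\operatorname{sh}(\nu')$.*

PROOF. Let $U$ be the span of the differences of support points, let $d=\dim U$, and let $\Lambda=U\cap\mathbb Z^n$. Let $\operatorname{vol}(\nu)$ be the determinant of the covariance in a basis of $\Lambda$. In that basis, for independent samples $x_0,\dots,x_d$,
$$\operatorname{vol}(\nu)=\frac{\mathbf E\det(x_1-x_0,\dots,x_d-x_0)^2}{(d+1)!}\ge\Big(\frac\beta{n+1}\Big)^d.\tag{4.1}$$
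Indeed, the determinant is an integer, and it is nonzero with probability at least $\beta^d$. Also $\operatorname{vol}(\nu)\le(nB^2)^d$, because $\Lambda$ has Euclidean covolume at least $1$. Hence
$$\Phi(\nu)=\ln\operatorname{vol}(\nu)+d\Big(2+\ln\frac{n+1}\beta\Big)$$
has the stated range.

Let $U'$ and $\Lambda'$ correspond to $\nu'$, and let $c=d-\dim U'$. Measure covolumes in the metric in which $\nu$ has covariance $I$. Then
$$\operatorname{vol}(\nu)=\operatorname{covol}(\Lambda')^{-2}\operatorname{covol}(\Lambda/\Lambda')^{-2}.$$
The last factor is the determinant of the covariance of the image of $\nu$ in $U/U'$, in a basis of $\Lambda/\Lambda'$. This image is spread, so the factor is at least $(\beta/(n+1))^c$, as in (4.1).

If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $S$, then $\operatorname{vol}(\nu')=\operatorname{covol}(\Lambda')^{-2}\prod_{\lambda_i>0}\lambda_i$. Therefore
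$$\Phi(\nu')-\Phi(\nu)\le\sum_{\lambda_i>0}\ln\lambda_i-2c\le\sum_{i=1}^d\Big(\lambda_i-1-\tfrac12(1-\lambda_i)_+^2\Big).$$
Take expectations and use $\mathbf E\operatorname{tr}S\le d$. □

Call $\nu$ *settled* if it is spread and every split satisfies
$$\mathbf E\operatorname{sh}(\nu')\le K\cdot\text{cost}+1/n.\tag{4.2}$$
To *settle* a spread distribution, Bob applies a violating split, trims, and repeats. Each such step lowers $\mathbf E\Phi$ by at least $1/(2n)$, so the procedure ends almost surely. Each step, including its trimming, costs at most $2/K$ times the decrease in $\mathbf E\Phi$. Consequently, if Bob trims after every split that he makes, then **all the settling in an entire decomposition has expected cost $O(n\ell/K)=O(K)$.**

**LEMMA 4.2.** *Let $\nu$ be settled, and put $p_0=1/(KL^2)$. For every affine function $g$ and every event $E$ with $\nu(E)\le p_0$, we have $\mathbf E[g^2\mathbf 1_E]\le\mathbf E[g^2]/100$.*

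PROOF. Let $p=\nu(E)$. First suppose that $g$ has mean $0$ and variance $1$, and put $s=\mathbf E[g^2\mathbf 1_E]$. Revealing whether $E$ occurs costs $H(p)$. On the complement of $E$, the variance of $g$ is at most $(1-s)/(1-p)$. So (4.2) gives
$$(s-p)_+^2\le KH(p_0)+1/n=O(1/L)+1/n.$$
For a general $g$, the ratio in the lemma is at most $2p+2s$, where $s$ refers to the standardized version of $g$. This is below $1/100$ for large $n$. □

## 5. The decomposition theorem

Fix $0<\epsilon<1/2$ and put $\rho=\epsilon^2/100$. Call a cell *regular* for $Z$ if $\Pr[\,|Z|\le\rho\|Z\|\,]\le\epsilon$.

**THEOREM 5.1.** *Let $n\ge n_0(\epsilon)$. Let $Z$ be a matrix on $W\times X$ whose rows are affine functions of $x$, with $1\le|Z|\le\exp(n^2\ell^2)$. Then every product distribution has a decomposition into regular cells of expected cost $KL^{O(1)}$, with $KL^{O(1)}$ alternations between the players in expectation.*

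Since $L\ge\ln n_0(\epsilon)$, constants that depend on $\epsilon$ can be absorbed into $L^{O(1)}$.

### 5.1. A potential.

Let $\theta=1-1/L$, and let $\sigma_i$ be the singular values of $Z^\circ$. Define
$$\Psi=(\operatorname{Var}Z)^\theta+\sum_i\sigma_i^{2\theta}.$$
Since $Z^\circ$ has rank at most $n$ and $n^{1/L}\le e$, we have $(\operatorname{Var}Z)^\theta\le\Psi\le4\|Z\|^{2\theta}$.

**LEMMA 5.2.** *No split increases the expectation of either term of $\Psi$. If $\|Z\|=1$, a split lowers the expectation of the second term by at least $(\mathbf E\Delta_Z)^2/(4L)$.*

PROOF. The first term is handled by the law of total variance and Jensen's inequality. By homogeneity, assume $\|Z\|=1$. After the split, the second term is $\operatorname{tr}G^\theta$, where $G=DSD$ and $\mathbf EG\preceq D^2$.

The weighted AM–GM inequality gives $t^\theta\le(2\theta-1)t+2(1-\theta)\sqrt t$. Hence, for $0<z\le1$ and $y\ge0$,
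$$y^\theta\le z^\theta+\theta z^{\theta-1}(y-z)-(\sqrt y-\sqrt z)^2/L.$$
Sum this over the eigenvalues $z$ of $D^2$ and $y$ of $G$, weighting each pair by the squared inner product of its eigenvectors. Taking expectations,
$$\mathbf E\operatorname{tr}G^\theta\le\operatorname{tr}D^{2\theta}-\mathbf E\|G^{1/2}-D\|_F^2/L.$$
Finally, $\Delta_Z\le\|G^{1/2}-D\|_F(\|G^{1/2}\|_F+\|D\|_F)$, and so $(\mathbf E\Delta_Z)^2\le4\,\mathbf E\|G^{1/2}-D\|_F^2$. □

### 5.2. Progress in an irregular cell.

The weights may span about $n\ell$ scales, and we cannot pay $K$ for each. The next lemma charges each scale in proportion to its probability.

**LEMMA 5.3.** *Consider an irregular cell in which $\nu$ is settled and the numbers $\mathbf E_xZ(w,x)^2$ are within a factor $2$ of each other. Put*
$$\delta=\Pr\big[\,\|Z\|/4\le|Z|\le2K\|Z\|\,\big].$$
*Then $\delta\ge p_0/2$, and some split of cost $L^{O(1)}(1+K\delta)$ achieves $\mathbf E\Psi'\le(1-L^{-O(1)})\Psi$.*

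PROOF. Normalize so that $\|Z\|=1$. Every row then has second moment in $[1/2,2]$. Apply Lemma 4.2 in each row to the events $|Z|\ge1/4$ and $|Z|>2K$. The first must have probability more than $p_0$. The second has probability at most $K^{-2}\le p_0/2$. Thus
$$\delta\ge p_0/2,\qquad\mathbf E\big[Z^2\mathbf 1[|Z|>2K]\big]\le1/100.\tag{5.1}$$
Irregularity implies $\operatorname{Var}Z\ge\epsilon/16$, as one sees by treating $|\mathbf EZ|\ge1/2$ and $|\mathbf EZ|<1/2$ separately. Put $\xi=\epsilon\rho^2/10$.

*Case 1: $\|Z^{\rm row}\|^2\ge\xi$ or $\|Z^{\rm col}\|^2\ge\xi$.* The player concerned reveals that term, rounded down to a multiple of $\sqrt\xi$. This costs $O(\ln(1/\xi))$ and lowers the expected variance by at least $3\xi/4$, which suffices.

In the remaining cases, both squared norms are below $\xi$, so $V=V(Z)\ge\epsilon/32$. By Lemma 5.2, it suffices to find a split of the stated cost with $\mathbf E\Delta_Z\ge L^{-O(1)}$.

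*Case 2: $\mathbf E[Z^2\mathbf 1[|Z|\le L^3]]\ge1/2$.* Then $\delta=\Omega(L^{-6})$. Let $Y=Z^\circ/\sqrt V$, so that $N(Y)\le\sqrt n$. Take $\zeta$ from Corollary 3.3 for distance $\epsilon/4$, and let $\eta=\eta(\zeta,n)$. If $Y$ were $(\sqrt n,\sqrt n,\eta)$-steady, we would have
$$\Pr[|Z|\le\rho]\le\Pr[|Z^{\rm row}+Z^{\rm col}|>\rho]+\Pr[|Z^\circ+\mathbf EZ|\le2\rho]\le\frac{2\xi}{\rho^2}+\frac\epsilon2+\frac{4\rho}{\sqrt{2\pi V}}<\epsilon.$$
This contradicts irregularity. So some split of cost at most $(\sqrt n+1)/\eta^2\le L^{O(1)}K\delta$ has $\mathbf E\Delta_Z\ge V\eta$.

*Case 3: $\mathbf E[Z^2\mathbf 1[|Z|>L^3]]>1/2$.* Let $E_0$ be the event $L^3<|Z|\le2K$. By (5.1), $\|Z\mathbf 1_{E_0}\|\ge0.7$. Obtain $\tilde Z$ from $Z^\circ$ by deleting the terms with $\sigma_i\le1/(10\sqrt n)$. Then
$$\|(Z-\tilde Z)\mathbf 1_{E_0}\|\le L^{-3}+\sqrt{2\xi}+0.1\le0.2,$$
and so $\mathbf E[Z\tilde Z\mathbf 1_{E_0}]\ge0.35$.

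Group the singular values of $\tilde Z$ into $O(L)$ dyadic bands, and the values of $|Z|$ on $E_0$ into $O(L)$ dyadic ranges. For some band $M$, some $h\ge L^3$, and the event $E=E_0\cap\{h<|Z|\le2h\}$, we get
$$\mathbf E[ZM\mathbf 1_E]\ge c,\qquad\text{where }c=\Theta(L^{-2}).$$
Cauchy–Schwarz gives $c\le\|M\|\le1$ and $\delta\ge\Pr[E]\ge c^2/(4h^2)$.

Let $Y=M/\|M\|$ and $h_1=ch/4$. We have $\mathbf E[|Y|\mathbf 1_E]\ge c/(2h)$ and $\Pr[E]\le h^{-2}$. Hence $\mathbf E[|Y|\mathbf 1[|Y|\ge h_1]]\ge c/(4h)$, and
$$\Pr[|Y|\ge h_1]\ge\frac{c^2}{16h^2}=\frac{\Omega(L^{-8})}{h_1^2}.\tag{5.2}$$
Let $m$ be the rank of $Y$, and set
$$\zeta=L^{-9},\quad\eta=\eta(\zeta,n),\quad T=\frac{2\ln(1/\zeta)}{h_1},\quad a=\frac{T^2K}{\eta^5},\quad a'=\frac{\eta^5m}K.$$
Here $T\le1$ because $h_1=\Omega(L)$, and $aa'=T^2m\ge T^2N(Y)^2$. By (5.2) and Corollary 3.4, $Y$ is not $(a,a',\eta)$-steady. A violating split has $\mathbf E\Delta_Z\ge c^2\eta$. It remains to bound its cost.

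If the split is Alice's, its cost is at most $(a+1)/\eta^2\le L^{O(1)}(1+K/h^2)\le L^{O(1)}(1+K\delta)$. If it is Bob's and $a'\le1$, its cost is $L^{O(1)}$.

Finally, it cannot be Bob's with $a'>1$. The squared singular values of $Y$ are at most $4/m$. So the new covariance $S'$ of its right singular functions would satisfy $\mathbf E\|S'-I\|_1\ge\eta m/4$. Since $\mathbf E\operatorname{tr}S'\le m$, this gives $\mathbf E\operatorname{tr}(I-S')_+\ge\eta m/8$. The singular functions are centered orthonormal affine functions of $x$. By eigenvalue interlacing and Cauchy–Schwarz,
$$\mathbf E\operatorname{sh}(\nu')\ge\eta^2m/64.$$
On the other hand, the cost is at most $2a'/\eta^2$, so (4.2) gives $\mathbf E\operatorname{sh}(\nu')\le2\eta^3m+1/n$. These bounds are incompatible, because $\eta$ is small and $m>\eta^{-5}$. □

### 5.3. Proof of Theorem 5.1.

Bob trims at the start and after each of his splits. The players repeat the following round.

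1. Bob settles his distribution.
2. Alice reveals $\lfloor\log_2\mathbf E_xZ(w,x)^2\rfloor$. This costs $O(L)$.
3. If the cell is regular, they stop. Otherwise the round is *active*, and they apply the split of Lemma 5.3.

For an active round $k$, let $s_k,\delta_k,\Psi_k$ be the values of $\|Z\|,\delta,\Psi$ at the start of step 3. For other $k$, put $\delta_k=\Psi_k=0$. By Lemmas 5.2 and 5.3, the conditional expectation of $\Psi_{k+1}$ is at most $(1-\kappa)\Psi_k$, where $\kappa=L^{-O(1)}$.

Run the process on a random input $(w,x)$. Call an active round *charged* if $s_k/4\le|Z(w,x)|\le2Ks_k$. The current cell is the posterior law of $(w,x)$, so round $k$ is charged with conditional probability $\delta_k$.

Suppose that rounds $k<k'$ are both charged. Then $s_{k'}\ge s_k/(8K)$. In an active round, $(\epsilon s_k^2/16)^\theta\le\Psi_k\le4s_k^{2\theta}$. It follows that $\Psi_{k'}\ge\Psi_k/K^3$.

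Put $j_0=\lceil\kappa^{-1}\ln(K^5/\kappa)\rceil=L^{O(1)}$. Call $(k,k')$ a *return* if $k$ is active, $k'\ge k+j_0$, and $\Psi_{k'}\ge\Psi_k/K^3$. By Markov's inequality, the expected number of returns from a given active round is at most
$$\sum_{j\ge j_0}K^3(1-\kappa)^j\le K^{-2}.$$

Within any finite horizon, let $R$ and $R^*$ be the expected numbers of active and charged rounds. The number of charged rounds is at most $j_0$ plus the number of returns. Therefore
$$p_0R/2\le R^*\le j_0+R/K^2.$$
Since $p_0K^2\ge4$, we get $R^*\le2j_0$ and $R\le4j_0/p_0$, independently of the horizon. So the process stops almost surely, after $KL^{O(1)}$ rounds in expectation, and $\mathbf E\sum_k\delta_k\le2j_0$.

Step 1 costs $O(K)$ in total, by Section 4. Everything else costs $L^{O(1)}(1+R+KR^*)=KL^{O(1)}$. □

## 6. Margin vs. dimension

**THEOREM 1.1 (Restated).** *For $n\ge n_0(\epsilon)$ and every $\nu$ on $X$, there is $Q$ with $\gamma_2(Q)\le\exp(KL^{O(1)})$, with $0\le f(x)Q_{f,x}\le1$ everywhere, and with $\mathbf E_\nu[f(x)Q_{f,x}]\ge1-\epsilon$ for every halfspace $f$.*

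PROOF. The matrices that satisfy the first two conditions form a compact convex set. By the minimax theorem, it suffices to satisfy the third on average over $f\sim\mu$, for an arbitrary $\mu$. We obtain $1-6\epsilon$, which is enough after rescaling $\epsilon$.

Represent each $f$ by an affine function $Z(f,\cdot)$ that is a vertex of the polyhedron $\{g: f(x)g(x)\ge1\text{ for all }x\in X\}$. Cramer's rule gives $1\le|Z|\le e^{O(n\ell)}$. Let $\mu'\times\nu'$ be the decomposition from Theorem 5.1, and let $I$ be its expected cost.

The function $\varphi(z)=\frac2\pi\int_0^z(\sin t/t)^2dt$ is odd, increasing and bounded by $1$. It satisfies $\varphi(z)\ge1-1/z$ for $z>0$. Its Taylor coefficients satisfy
$$\sum_j|\varphi_j|z^j=\frac2\pi\int_0^z(\sinh t/t)^2dt\le e^{2z}.$$
So applying $\varphi$ entrywise to a matrix $M$ gives a matrix of norm $\gamma_2\le e^{2\gamma_2(M)}$.

In each final cell, factor $Z/\|Z\|=\langle\mathbf u(f),\mathbf v(x)\rangle$ with $\mathbf E\|\mathbf u\|^2=\mathbf E\|\mathbf v\|^2\le\sqrt{n+1}$. Let $g(f)=\mu'(f)/\mu(f)$ if this ratio is positive and at most $e^{(I+1)/\epsilon}$, and $\|\mathbf u(f)\|^2\le\sqrt{n+1}/\epsilon$. Otherwise let $g(f)=0$. Define $g'(x)$ in the same way. Averaging over the final cell, put
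$$Q_{f,x}=\mathbf E\left[g(f)\,g'(x)\,\varphi\Big(\frac{Z(f,x)}{\epsilon\rho\|Z\|}\Big)\right].$$
Every term is zero or has the sign of $f(x)$, and $\mathbf E[g(f)g'(x)]\le1$. Hence $0\le f(x)Q_{f,x}\le1$. Moreover,
$$\ln\gamma_2(Q)\le\frac{2(I+1)}\epsilon+\frac{2\sqrt{n+1}}{\epsilon^2\rho}=KL^{O(1)}.$$

Now draw a final cell, and then draw $(f,x)$ from it. The positive part of each log-likelihood ratio has expectation at most $I+1$. By Markov's inequality, each of the four truncations therefore applies with probability at most $\epsilon$. By regularity, $|\varphi|\ge1-\epsilon$ except with probability $\epsilon$. Thus $\mathbf E_{\mu\times\nu}[f(x)Q_{f,x}]\ge1-6\epsilon$. □

PROOF (of Corollary 1.3). By hypothesis, the pointwise minimum of $\lambda$ and some $\mu\times\nu$ has mass at least $\epsilon$. Take $Q$ from Theorem 1.1, for $\nu$ and $\epsilon/2$. Then $\mathbf E_\lambda[f(x)Q_{f,x}]\ge\epsilon/2$. By (2.1), the left side is at most $8\gamma_2(Q)\operatorname{disc}_\lambda(A)$. □

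## 7. Applications

### 7.1. Agnostic learning.

Let $\mathcal C_k$ be the class of Boolean functions of $k$ halfspaces on $X$. Sherstov (2008, Thm. 6.5) showed that representing all halfspaces exactly over a common base requires $2^{\Omega(n)}$ base functions or weights of that size. The next lemma is an approximate counterpart.

**LEMMA 7.1.** *Let $n\ge n_0(\epsilon,k)$. For every $\nu$ there are $d=\exp(KL^{O(1)})$ functions $\phi_j:X\to\{-1,1\}$ with the following property. For each $F\in\mathcal C_k$ there are linear combinations $p^-,p^+$ of the $\phi_j$, each with coefficients of total magnitude at most $d$, such that $p^-\le F\le p^+$ on $X$ and $\mathbf E_\nu[p^+-p^-]\le\epsilon$.*

PROOF. Take $Q$ from Theorem 1.1 with error $\epsilon/(8k)$. Write $F=G(f_1,\dots,f_k)$, with $G$ multilinear. Put
$$P=G(Q_{f_1},\dots,Q_{f_k}),\qquad E=\sum_i(1-Q_{f_i}^2).$$
Since $|f_i-Q_{f_i}|=1-|Q_{f_i}|\le1-Q_{f_i}^2$, we have $|F-P|\le E$ everywhere. Also $\mathbf E_\nu E\le\epsilon/4$.

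As matrices indexed by $(F,x)$, both $P+E$ and $P-E$ have $\gamma_2\le\exp(KL^{O(1)})$. The logarithm of their number of entries is polynomial in $n\ell$. Sample terms from (2.1). By Hoeffding's inequality, $\exp(KL^{O(1)})$ samples approximate every entry within $\epsilon/8$. Shifting the two approximations by $\pm\epsilon/8$ gives $p^\pm$. □

**THEOREM 1.2 (Restated).** *For $n\ge n_0(\epsilon,k)$, the class $\mathcal C_k$ is properly and agnostically learnable to excess error $\epsilon$, under arbitrary distributions, with $\exp(KL^{O(1)})$ statistical queries of tolerance $\exp(-KL^{O(1)})$ and unrestricted computation.*

PROOF. We maintain a guess $\hat{\mathcal D}$ for the unknown distribution $\mathcal D$ and update it by multiplicative weights, as in Feldman (2017). Initially $\hat{\mathcal D}$ is uniform on $X\times\{-1,1\}$. In each stage, apply Lemma 7.1 to the marginal of $\hat{\mathcal D}$. Query all the functions $\phi_j(x)$ and $y\phi_j(x)$ with tolerance $\tau=\epsilon/d$.

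Suppose that the answer for some query $\psi$ differs from $\mathbf E_{\hat{\mathcal D}}\psi$ by more than $2\tau$. Reweight $\hat{\mathcal D}$ by $e^{\pm\tau\psi}$, in the direction of the answer. This lowers $\operatorname{KL}(\mathcal D\|\hat{\mathcal D})$ by at least $\tau^2/2$, so it happens $O(n\ell/\tau^2)$ times.

Otherwise, all the queried expectations agree within $3\tau$. For each $F\in\mathcal C_k$,
$$\tfrac{1+y}2\,p^--\tfrac{1-y}2\,p^+\ \le\ yF\ \le\ \tfrac{1+y}2\,p^+-\tfrac{1-y}2\,p^-.$$
The two bounds differ by $p^+-p^-$, whose mean under $\hat{\mathcal D}$ is at most $\epsilon$. Each bound has the same mean under $\mathcal D$ and $\hat{\mathcal D}$, up to $6\epsilon$. So $|\mathbf E_{\mathcal D}[yF]-\mathbf E_{\hat{\mathcal D}}[yF]|\le7\epsilon$ for all $F$ at once. Output the best $F$ for $\hat{\mathcal D}$, and rescale $\epsilon$. □

### 7.2. Linear equations.

**THEOREM 1.4 (Restated).** *For $n\ge n_0(\epsilon)$, membership of $x\in X$ in a hyperplane can be decided with error $\epsilon$ and $KL^{O(1)}$ bits, under every product distribution.*

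PROOF. Given a hyperplane, consider the affine functions that vanish on its intersection with $X$. By Cramer's rule, this space has an integer basis with coefficients $e^{O(n\ell)}$. Some combination $g$ of the basis, with coefficients in $\{1,\dots,2|X|\}$, vanishes at no other point of $X$.

Put $Z=1+2\lceil1/(\epsilon\rho)\rceil\,g$, and apply Theorem 5.1. Thus $Z=1$ on the hyperplane, and $|Z|\ge1/(\epsilon\rho)$ off it. In a regular cell with $\rho\|Z\|\ge1$, membership has probability at most $\epsilon$. In a cell with $\rho\|Z\|<1$, non-membership has probability at most $\epsilon^2$. So the final cell determines the answer with error at most $\epsilon$.

Treat each maximal run of one player's splits as a single message. With public randomness, a message of mutual information $I$ can be simulated exactly with $O(I+1)$ expected bits (Harsha *et al.* 2010; see Li & El Gamal 2018 for general alphabets). The expected communication is therefore $KL^{O(1)}$. Stop the protocol at $1/\epsilon$ times this length, fix the randomness, and rescale $\epsilon$. □
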